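# Quantum contextual bandits: minimax regret at every horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantum contextual bandit, a learner is shown an observable in each of $T$ rounds and picks one of $k$ unknown $d$-dimensional states on which to measure it. We consider observables of norm at most one, drawn independently from an unknown distribution on $c$ points. For all $d,k,c,T$ we prove that the minimax regret is
$$\min\Big\{T,\ \sqrt{kT}\,\min\big\{\sqrt c,\ d,\ \big(T\log(e+d^2/T)\big)^{1/4}\big\}\Big\}$$
up to a factor $O(\sqrt{\log k\,\log\log k})$, and hence up to constants when $k$ is bounded. The last term reflects the positivity of quantum states. It shows that the previously stated lower bound fails on part of its range, and it gives the correct replacement. For long horizons, moderately many actions and $c\le kd^2$, we also close the gap in $k$. There the regret is $\Theta\big(d\sqrt{kT\log(1+c/d^2)}\big)$, so it keeps growing after the contexts span all observables.

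## I. Introduction

A recommender system has to learn from the same decisions on which it is judged. Contextual bandits are the standard model of this tension [2]. The learner sees some side information, commits to an action, and observes the reward of that action alone. Its regret is the reward lost relative to a learner who knows the environment. The minimax regret therefore tells us how much interaction is needed before recommendations become useful.

Bandits meet quantum information in two ways. One line of work gives the learner coherent access to a reward oracle [4, 5]. In the other, which we follow, rewards are outcomes of measurements on unknown states [3]. Brahmachari, Lumbreras and Tomamichel [1] introduced its contextual version, the quantum contextual bandit (QCB). Their main theorem states the regret lower bound
$$\Omega\big(\sqrt{kT}\,\min\{d,\sqrt c\}\big)\qquad\text{for } d=2^n,\quad T\ge k\min\{c,d^2\}. \tag{1}$$

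A QCB is a linear bandit with one parameter vector per action, so classical algorithms attain $d\sqrt{kT}$ up to logarithms [6, 7, 9]. The sharper classical lower bounds in [7, 8] use features that vary with the action and are not identically distributed, and so do not apply here. In high dimension, Abe, Biermann and Long [10] found a $T^{3/4}$ rate under Euclidean norm constraints. Foster and Rakhlin [11] extended the upper bound to other norms. Their reduction, combined with online learning of quantum states [12], gives QCB regret $O((kT)^{3/4}(\log d)^{1/4})$.

Here we determine the dependence on dimension, number of contexts and horizon up to constants. Write
$$\Lambda_T=\log(e+d^2/T),\qquad \ell=\log(8k),\qquad \Psi=\min\Big\{T,\ \sqrt{kT}\,\min\{\sqrt c,\ d,\ (T\Lambda_T)^{1/4}\}\Big\}.$$
Our main result, Theorem 11, is that the minimax regret $\mathfrak R$ always satisfies
$$\Psi\ \lesssim\ \mathfrak R\ \lesssim\ \Psi\sqrt{\ell\log\ell}. \tag{2}$$
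Its second part removes the gap at long horizons. For instance, if $k\log k\le d^2$, $c\le kd^2$ and $T\ge c\max\{c,k\}$, then
$$\mathfrak R\ \asymp\ d\sqrt{kT\log(1+c/d^2)}. \tag{3}$$

Equation (3) exceeds (1) by an unbounded factor when $c\gg d^2$. Equation (2) corrects the range of (1). We use the normalization $\|O\|\le1$ of the Pauli contexts in [1], since the regret scales with the contexts and some normalization is necessary. For $k=2$, $c=d^2$ and $T=2d^2$, bound (1) asserts regret of order $d^2$, whereas the true order is $d^{3/2}$. The reason is that the matrices used as states in the proof of (1) need not be positive semidefinite.

Section II fixes the model. Section III constructs hard instances from valid states. Section IV gives two algorithms, one of which relies on the recently proved Matrix Spencer theorem, and combines the bounds. Section V applies them to the recommendation of low energy states, and Section VI lists what remains open.

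## II. The model

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $y_+=\max\{y,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ denotes a universal constant that may change between occurrences. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. Let $\mathcal S_d$ be the set of states on $\mathbb C^d$, and let $\mathcal B_d$ be the set of Hermitian $O$ with $\|O\|\le1$. Put $f_\rho(O)=\operatorname{Tr}(\rho O)$.

**Definition 1** (QCB, following [1]). Let $d,k\ge2$ and $c\ge1$. An instance consists of a distribution $P$ supported on at most $c$ elements of $\mathcal B_d$, and an environment $\gamma=(\rho_1,\dots,\rho_k)\in\mathcal S_d^k$. The value $c=\infty$ allows any finite support.

Each round $t\in[T]$ has three steps.

1. A context $O_t\sim P$ is drawn independently of the past and shown to the learner.
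2. The learner selects $A_t\in[k]$, possibly at random.
3. The observable $O_t$ is measured on a fresh copy of $\rho_{A_t}$. The outcome $R_t\in[-1,1]$ is the reward.

The minimax regret is
$$\mathfrak R=\inf_\pi\ \sup_{P,\gamma}\ \mathbb E\sum_{t=1}^T\Big(\max_a f_{\rho_a}(O_t)-f_{\rho_{A_t}}(O_t)\Big).$$
The policy $\pi$ may depend on $d,k,c,T$, but it is told neither $P$ nor the support of $P$. Our lower bounds hold even if $P$ is known. Every summand lies in $[0,2]$, so $\mathfrak R\le2T$.

## III. Lower bound

As in [1], we start from the classical construction of [13], which hides one slightly better action, and we use one copy of it per context. We must also realize the prescribed means by states, and we will allow the copies to interfere with each other.

Let $h=\lfloor d/2\rfloor$. Regard $\mathbb C^{h\times h}$ as a real Euclidean space with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^\dagger Y)$.

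**Lemma 2.** One can assign an observable $O_W$ on $\mathbb C^d$ with eigenvalues $\pm1$ to each $h\times h$ unitary $W$, and a state $\rho_X$ to each $X$ with $\|X\|_1\le1$, so that $\operatorname{Tr}(\rho_XO_W)=\langle W,X\rangle$.

*Proof.* Take
$$O_W=\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix},\qquad \rho_X=\frac12\begin{pmatrix}\sqrt{XX^\dagger}&X\\X^\dagger&\sqrt{X^\dagger X}\end{pmatrix}+\frac{1-\|X\|_1}{2h}I_{2h}.$$
If $d$ is odd, append a diagonal entry $1$ to $O_W$ and $0$ to $\rho_X$. The singular value decomposition of $X$ shows that the first summand of $\rho_X$ is positive semidefinite with trace $\|X\|_1$. The identity follows by multiplying the blocks. ∎

Fix an integer $m\ge1$, and put $s=\lceil2m/k\rceil$. Let $\epsilon>0$, and let $K$ be a real symmetric $m\times m$ matrix with unit diagonal. Call $(K,\epsilon)$ *realizable* if there are observables $O_1,\dots,O_m$ with eigenvalues $\pm1$, and states $\rho_S$ for $S\subseteq[m]$ with $|S|\le s$, such that
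$$\operatorname{Tr}(\rho_SO_j)=\epsilon\sum_{i\in S}K_{ij}\in[-\tfrac12,\tfrac12]\qquad\text{for all } j\in[m].$$
Suppose that $W_1,\dots,W_m$ are unitary, $u_i=W_i/\sqrt h$ and $K_{ij}=\langle u_i,u_j\rangle$. Then $(K,\epsilon)$ is realizable provided that
$$\epsilon\max_{|S|\le s}\Big\|\sum_{i\in S}u_i\Big\|_2\le\frac12. \tag{4}$$
To see this, apply Lemma 2 to $X_S=\epsilon h^{-1/2}\sum_{i\in S}u_i$, which satisfies $\|X_S\|_1\le\sqrt h\|X_S\|_2\le1/2$.

A realizable pair defines a random instance. Draw labels $z\in[k]^m$ uniformly among the vectors that use each action at most $s$ times. Action $a$ receives the state $\rho_{\{i:z_i=a\}}$. The context in round $t$ is $O_{j_t}$, where $j_t$ is uniform on $[m]$ and is revealed. The interference at context $j$ is measured by
$$Y_j=\max_a\Big|\sum_{i\ne j:\,z_i=a}K_{ij}\Big|,\qquad Q_j=\max_a\sum_{i\ne j:\,z_i=a}K_{ij}^2.$$
Let $\bar Y$ and $\bar Q$ be their averages over $z$ and a uniform $j$.

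**Lemma 3.** Let $(K,\epsilon)$ be realizable, with $m\le c$. Then $\mathfrak R\ge\epsilon T/4$ in each of the following cases.

(a) $K=I$ and $\epsilon^2T\le km/32$.

(b) $\bar Y\le1/8$, and some integer $M$ with $1\le M\le T/(4m)$ satisfies
$$\log2+\frac43\epsilon^2\Big(M+\frac{T\bar Q}m\Big)\le\frac1{32}\log\frac{kmM}{2T}. \tag{5}$$

*Proof.* Fix a policy, a context $j$, and all labels except $z_j$. At most $(m-1)/s<k/2$ actions already carry $s$ labels. Hence $z_j$ is uniform on the set $U$ of remaining actions, where $|U|>k/2$ and so $|U|\ge2$.

For $a\in U$, let $\mathbb P_a$ be the law of the history when $z_j=a$. Let $\mathbb P_0$ be its law when $j$ has no label. These two environments differ only in action $a$, whose mean at context $i$ changes by $\epsilon K_{ji}$. For $\pm1$ variables with means $y,y'\in[-\frac12,\frac12]$, the relative entropy is at most the $\chi^2$ divergence, which is
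$$\frac{(y-y')^2}{1-y'^2}\le\frac43(y-y')^2. \tag{6}$$

(a) The chain rule and (6) give $\sum_{a\in U}\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\epsilon^2T/(3m)$. Let $\pi_t(a)$ be the probability, given the earlier history, that the policy would choose $a$ if $j_t=j$. By Pinsker's and Jensen's inequalities,
$$\frac1{|U|}\sum_{a\in U}\mathbb E_a\pi_t(a)\le\frac1{|U|}+\sqrt{\frac{4\epsilon^2T}{3km}}\le\frac34.$$
Thus in every round the policy misses the label with probability at least $1/4$. Each miss costs $\epsilon$.

(b) Let $N_{j,a}$ count the rounds with context $j$ and action $a$, and let $\mathcal E_{j,a}=\{N_{j,a}\ge M\}$. Let $\bar p$ and $\bar q$ be the averages of $\mathbb P_{z_j}(\mathcal E_{j,z_j})$ and $\mathbb P_0(\mathcal E_{j,z_j})$ over $j$ and $z$. Since $\sum_a\mathbb E_0N_{j,a}=T/m$, Markov's inequality gives $\bar q\le2T/(kmM)$.

We use a stopped change of measure, in the manner of [28]. Stop at the $M$-th occurrence of the pair $(j,a)$, or at time $T$ if there is none. The stopped history determines $\mathcal E_{j,a}$. By data processing, the chain rule and (6), the binary relative entropy satisfies
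$$\mathrm{kl}\big(\mathbb P_a(\mathcal E_{j,a}),\mathbb P_0(\mathcal E_{j,a})\big)\le\frac43\epsilon^2\Big(M+\mathbb E_a\sum_{t=1}^T\mathbf 1\{A_t=a,\ j_t\ne j\}K_{j,j_t}^2\Big).$$
Set $a=z_j$ and average over $j$ and $z$. For each $t$ we have $\sum_{j\ne j_t}\mathbf 1\{A_t=z_j\}K_{j,j_t}^2\le Q_{j_t}$, and $j_t$ is independent of $z$. Joint convexity therefore gives
$$\bar p\log\frac1{\bar q}-\log2\le\mathrm{kl}(\bar p,\bar q)\le\frac43\epsilon^2\Big(M+\frac{T\bar Q}m\Big).$$
By (5), $\bar p\le1/32$.

The number $T_j$ of occurrences of context $j$ is binomial, and $\mathbb ET_j^2\le2(T/m)^2$ because $T\ge m$. Moreover, $N_{j,z_j}\le M+T_j\mathbf 1_{\mathcal E_{j,z_j}}$. By Cauchy–Schwarz,
$$\sum_j\mathbb EN_{j,z_j}\le mM+T\sqrt{2\bar p}\le T/2.$$
The regret in round $t$ is at least $\epsilon(\mathbf 1\{A_t\ne z_{j_t}\}-2Y_{j_t})$. The expected total is therefore at least $\epsilon T(\frac12-2\bar Y)\ge\epsilon T/4$. ∎

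For short horizons we need a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [14, Theorem 4.2].

> **(LPRT)** There are universal $C_0,\alpha_0>0$ such that, whenever $h\ge C_0m$, some $\xi_1,\dots,\xi_h\in\{\pm1\}^m$ have an absolutely convex hull containing every $y\in\mathbb R^m$ with $\|y\|_\infty\le\alpha_0$ and $\|y\|_2\le\alpha_0\sqrt{\log(h/m)}$.

They prove this with random signs for $h\le2^m$. For larger $h$, take all sign vectors. The next proof balances the number of contexts against a norm constraint, an idea from [10].

**Theorem 4.** For all $d,k\ge2$ and $c,T\ge1$, we have $\mathfrak R\gtrsim\Psi$.

*Proof.* Write $\Lambda=\Lambda_T\ge1$. For a small universal $\alpha>0$, set
$$m=\big\lfloor\min\{c,h^2,\sqrt{T\Lambda}\}\big\rfloor,\qquad\epsilon=\alpha\min\{1,\sqrt{km/T}\}.$$
Then $m\ge1$, $\epsilon^2T\le km/32$ and $\epsilon T\gtrsim\Psi$. By Lemma 3(a), it suffices to realize $(I,\epsilon)$. Note that
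$$\epsilon^2s\le\epsilon^2(1+2m/k)\le\alpha^2(1+2m^2/T)\le3\alpha^2\Lambda.$$
Let $\Lambda_0$ be a large universal constant, chosen before $\alpha$.

Suppose $\Lambda\le\Lambda_0$. Take $m$ of the $h^2$ pairwise orthogonal Weyl (clock and shift) unitaries. Then $K=I$, and (4) reads $\epsilon\sqrt s\le1/2$, which holds for small $\alpha$.

Suppose $\Lambda>\Lambda_0$. Since $h\ge d/3$,
$$\frac hm\ge\frac13\sqrt{\frac{e^\Lambda-e}\Lambda}\ge e^{\Lambda/4}\ge C_0.$$
For small $\alpha$, (LPRT) applies to $2\epsilon\mathbf 1_S$ whenever $|S|\le s$. Hence $\epsilon\mathbf 1_S=\sum_ly_l\xi_l$ with $\sum_l|y_l|\le1/2$. Apply Lemma 2 with $W_j=\operatorname{diag}(\xi_1(j),\dots,\xi_h(j))$ and $X_S=\operatorname{diag}(y_1,\dots,y_h)$. ∎

For $d=2^n$ one may replace the Weyl unitaries by Pauli strings. Pauli contexts alone then give Theorem 4 with $\Lambda_T$ replaced by $1$.

Orthogonal contexts cannot number more than $d^2$. To go further we use an overcomplete family and control the interference.

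**Theorem 5.** Suppose that $k\le e^d$ and that $m_0$ satisfies
$$\max\{d^2,k\log k\}\le m_0\le\min\{c,kd^2,\sqrt T\}.$$
Then $\mathfrak R\gtrsim d\sqrt{kT\log(1+m_0/d^2)}$.

*Proof.* We choose universal constants in the following order: a small $\alpha$, a small $\alpha'$, and a large $b_0$. The hypotheses give $c\ge d^2$, $T\ge d^4$ and $T\ge d^2k\log k$. If $m_0/d^2\le b_0$, the claim therefore follows from Theorem 4.

Assume that $m_0/d^2>b_0$, so that $k>b_0$ as well. Set
$$m=\big\lfloor\min\{m_0,\ \alpha kd^2/\log k\}\big\rfloor,\qquad b=m/d^2.$$
Since $d^2\ge\log^2k$ and $b_0$ is large,
$$m\ge\tfrac\alpha2k\log k\ge k,\qquad b\ge\sqrt{m_0/d^2},\qquad s\le\frac{3m}k\le\frac{3\alpha d^2}{\log k}. \tag{7}$$

Let $W_1,\dots,W_m$ be independent Haar unitaries, and put $u_i=W_i/\sqrt h$ and $K_{ij}=\langle u_i,u_j\rangle$. Haar measure on $U(h)$ satisfies a logarithmic Sobolev inequality with constant $O(1/h)$ in the Hilbert–Schmidt metric [15]. The function $W\mapsto\langle w,W\rangle/\sqrt h$ has mean zero and Lipschitz constant $\|w\|_2/\sqrt h$. Herbst's argument gives
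$$\mathbb E\,e^{\langle w,u_i\rangle}\le e^{C\|w\|_2^2/d^2}\qquad\text{for all }w\in\mathbb C^{h\times h}. \tag{8}$$

We draw three consequences. First, the unit sphere of $\mathbb C^{h\times h}$ has a $\frac12$-net of size at most $5^{2h^2}$. There are at most $(em/s)^s\le(ek)^s$ sets $S$ with $|S|\le s$. The maximal inequality for subgaussian variables and (7) give
$$\mathbb E\max_{|S|\le s}\Big\|\sum_{i\in S}u_i\Big\|_2\lesssim\frac{\sqrt s}d\sqrt{d^2+s\log(ek)}\lesssim\sqrt s.$$

Second, condition on $z$ and $u_j$. The $K_{ij}$ with $i\ne j$ are then independent and subgaussian with variance proxy $C/d^2$. Hence
$$\mathbb EY_j\lesssim\sqrt{s\log(2k)}/d\lesssim\sqrt\alpha.$$

Third, under the same conditioning, (8) implies $\mathbb Ee^{d^2K_{ij}^2/C}\le2$. Thus $\mathbb Ee^{d^2Q_j/C}\le k2^s$, and so $\mathbb EQ_j\lesssim(s+\log k)/d^2$.

By Markov's inequality, we can fix unitaries for which the maximum in the first estimate, $\bar Y$ and $\bar Q$ are each at most four times their expectation. For small $\alpha$, and using (7), these unitaries satisfy
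$$\max_{|S|\le s}\Big\|\sum_{i\in S}u_i\Big\|_2\le C\sqrt s,\qquad\bar Y\le\frac18,\qquad\bar Q\le\frac{C_1m}{kd^2},$$
where $C_1$ depends only on $\alpha$.

Now take
$$\epsilon^2=\alpha'\,\frac{kd^2\log b}T,\qquad M=\Big\lceil\frac T{kd^2}\Big\rceil\le\frac{2T}{kd^2}\le\frac T{4m}.$$
Since $d^2\log b\le m$, we have $\epsilon^2s\le3\alpha'm^2/T\le3\alpha'$. So (4) holds for small $\alpha'$.

The left side of (5) is at most $\log2+\frac43(2+C_1)\alpha'\log b$, and its right side is at least $\frac1{32}\log(b/2)$. So (5) holds for small $\alpha'$ and large $b_0$. Lemma 3(b) gives $\mathfrak R\gtrsim d\sqrt{kT\log b}$, and (7) completes the proof. ∎

## IV. Algorithm

We give two algorithms. The first uses only the linearity of the mean reward. The second uses the fact that the unknown parameters are states.

### A. A batched linear algorithm

Following Neu and Olkhovskaya [9], we run one online learner per context and feed all of them with linear reward estimates. Empirical covariances with optimistic corrections were used for unknown context distributions in [17]. We tune a Tsallis entropy as in [16], and we average leverage scores by exchangeability as in [18]. The dependence on $c$ comes from inequality (12) below.

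For $0<\beta\le1/2$ and a probability vector $p$ on $[k]$, let
$$H(p)=\frac{\sum_ap_a^{1-\beta}-1}{\beta(1-\beta)}.$$
The next lemma is standard (compare [19]). We prove the form we need.

**Lemma 6.** Let $\eta>0$ and $\xi_1,\dots,\xi_J\in\mathbb R^k$. Let $p_j$ maximize $\eta\langle p,\sum_{i<j}\xi_i\rangle+H(p)$ over probability vectors, and put $\kappa_{j,a}=\eta p_{j,a}^\beta$. If $\kappa_{j,a}\xi_{j,a}\le1$ for all $j,a$, then for every $a^*\in[k]$,
$$\sum_j\big(\xi_{j,a^*}-\langle p_j,\xi_j\rangle\big)\le\frac{2k^\beta}{\beta\eta}+4\sum_{j,a}p_{j,a}\kappa_{j,a}\xi_{j,a}^2.$$

*Proof.* Let $\Phi_j$ be the maximum that defines $p_j$. Then $\Phi_1\le2k^\beta/\beta$ and $\Phi_{J+1}\ge\eta\sum_j\xi_{j,a^*}$.

The gradient of $H$ diverges at the boundary, so $p=p_j$ has positive entries. The objective at any other probability vector $q$ therefore equals $\Phi_j$ minus the Bregman divergence
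$$\sum_ap_a^{1-\beta}\varphi(q_a/p_a),\qquad\varphi(y)=\frac{1-y^{1-\beta}+(1-\beta)(y-1)}{\beta(1-\beta)}.$$
Dropping the constraint $\sum_aq_a=1$ gives
$$\Phi_{j+1}-\Phi_j\le\eta\langle p,\xi_j\rangle+\sum_ap_a^{1-\beta}\varphi^*(\kappa_{j,a}\xi_{j,a}),\qquad\varphi^*(z)=\sup_{y\ge0}\,[z(y-1)-\varphi(y)].$$
For $z\le1$ the supremum is attained at $y=(1-\beta z)^{-1/\beta}$. Hence $\varphi^*$ and its derivative vanish at $0$, and its second derivative is $(1-\beta z)^{-1-1/\beta}\le8$. Thus $\varphi^*(z)\le4z^2$. Sum over $j$ and divide by $\eta$. ∎

Identify Hermitian matrices isometrically with vectors $x\in\mathbb R^{d^2}$, and write $f_a=f_{\rho_a}$, which is linear in $x$. In this subsection, set
$$r=\min\{c,d^2\},\qquad m=\min\{c,kr\},\qquad\beta=\frac1{2+\log(m/r)},$$
$$\eta=\frac1{32}\Big(\frac m{kr}\Big)^{1-\beta},\qquad n=\Big\lceil m\sqrt{\frac{\beta T}{kr}}\Big\rceil.$$

**Algorithm 1.** For batches $j=1,\dots,J=\lceil T/n\rceil$ of $n$ rounds each, do the following.

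1. For every $x$, let $p(x)=p_j(x)$ maximize $\eta\langle p,\sum_{i<j}g_i(x)\rangle+H(p)$. Put $\kappa_a(x)=\eta p_a(x)^\beta$.
2. On the contexts $x_1,\dots,x_n$ of the batch, play $A_i\sim p(x_i)$ and observe $R_i$.
3. Form $V_a=\sum_ip_a(x_i)x_ix_i^\top$, with pseudoinverse $V_a^+$. For $x\in\operatorname{span}(x_1,\dots,x_n)$, put
$$\hat f_a(x)=\sum_i\mathbf 1\{A_i=a\}R_i\,x^\top V_a^+x_i,\qquad w_a(x)=x^\top V_a^+x.$$
For all other $x$, put $w_a(x)=\infty$.
4. Evaluating all quantities at $x$, set
$$g_{j,a}(x)=\begin{cases}\min\{\hat f_a,\,1/(2\kappa_a)\}+\kappa_aw_a&\text{if }\kappa_aw_a\le1,\\1&\text{otherwise.}\end{cases}$$

These functions are evaluated on demand from the stored batches, so the support of $P$ is not needed.

**Theorem 7.** For all parameters, Algorithm 1 has regret
$$O\Big(d\sqrt{kT\log\big(1+\min\{k,\,c/d^2\}\big)}\Big).$$

*Proof.* We may complete the last batch, since this only increases the regret.

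*Bias and variance.* Fix a batch and a context $x$, and suppress both from the notation. Let $\mathbb E'$ be expectation conditional on the earlier batches and on $x_1,\dots,x_n$. Put $\delta_a=\min\{1,\kappa_aw_a\}$. We claim that
$$0\le\mathbb E'g_a-f_a\le2\delta_a,\qquad\kappa_a\mathbb E'(g_a-f_a)^2\le3\delta_a. \tag{9}$$
Since $\kappa_a\le\eta\le1/32$, this is immediate if $\kappa_aw_a>1$.

Otherwise $x$ lies in the range of $V_a$, so $\mathbb E'\hat f_a=f_a$. The terms of $\hat f_a$ are conditionally independent, so its variance is at most $\sum_ip_a(x_i)(x^\top V_a^+x_i)^2=w_a$. The truncation level exceeds $f_a$ by at least $1/(4\kappa_a)$. Using $(y-t)_+\le y^2/(4t)$ for $t>0$, we see that truncation lowers the mean by at most $\kappa_aw_a$. It also does not increase the distance to $f_a$. Hence $0\le\mathbb E'g_a-f_a\le\kappa_aw_a$ and $\mathbb E'(g_a-f_a)^2\le2w_a+2\kappa_a^2w_a^2\le3w_a$. This proves (9).

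*Regret at one context.* Let $a^*$ be optimal at $x$, and let $\Delta_a=f_{a^*}-f_a\in[0,2]$. Put $\xi_{j,a}=g_{j,a}-f_{a^*}$. This shift does not change $p_j$, and $\kappa_{j,a}\xi_{j,a}\le\frac12+2\eta\le1$. By (9),
$$\mathbb E'[\xi_{a^*}-\langle p,\xi\rangle]\ge\langle p,\Delta\rangle-2\langle p,\delta\rangle,\qquad4\sum_ap_a\kappa_a\mathbb E'\xi_a^2\le24\langle p,\delta\rangle+16\eta\langle p,\Delta\rangle.$$
Since $16\eta\le1/2$, Lemma 6 yields
$$\sum_j\mathbb E\langle p_j(x),\Delta(x)\rangle\le\frac{4k^\beta}{\beta\eta}+52\sum_j\mathbb E\langle p_j(x),\delta_j(x)\rangle. \tag{10}$$
The contexts of batch $j$ are independent of the function $p_j$. The total regret is therefore $n$ times the average of the left side over $x\sim P$.

*Averaging over contexts.* Condition on the earlier batches, and draw an extra independent context $x_0\sim P$. For $0\le i\le n$, define the leverage scores
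$$\tau_{i,a}=p_a(x_i)\,x_i^\top\tilde V_a^+x_i,\qquad\tilde V_a=V_a+p_a(x_0)x_0x_0^\top.$$
For each $a$ they sum to $\operatorname{rank}\tilde V_a\le r$. If a context $x$ occurs $N$ times among $x_0,\dots,x_n$, then $Np_a(x)xx^\top\preceq\tilde V_a$. Hence
$$\sum_{i:\,x_i=x}\tau_{i,a}\le1. \tag{11}$$
It follows that $\sum_{i,a}\tau_{i,a}\le kr$ and $\sum_{i,a}p_a(x_i)\tau_{i,a}\le\min\{c,kr\}=m$. Hölder's inequality gives
$$\sum_{i,a}p_a(x_i)^\beta\tau_{i,a}\le m^\beta(kr)^{1-\beta}=\frac m{32\eta}. \tag{12}$$

Call an index $i$ exceptional if $\max_a\tau_{i,a}>1/2$. There are at most $2kr$ such indices. By (11), the context of an exceptional index occurs only once, so there are also at most $c$ of them. Their number is thus at most $2m$.

Let $y_a=p_a(x_0)w_a(x_0)$. The Sherman–Morrison formula gives $\tau_{0,a}=y_a/(1+y_a)$, which is read as $1$ when $y_a=\infty$. If the index $0$ is not exceptional, then $y_a\le2\tau_{0,a}$ for all $a$. Therefore
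$$\langle p(x_0),\delta(x_0)\rangle\le\mathbf 1\{0\text{ is exceptional}\}+2\eta\sum_ap_a(x_0)^\beta\tau_{0,a}.$$
The contexts $x_0,\dots,x_n$ are exchangeable. By (12), the expectation of the right side is at most $(2m+m/16)/(n+1)\le3m/n$.

*Conclusion.* Since $(m/r)^\beta\le e$, we have $4k^\beta/(\beta\eta)\le128e\,kr/(\beta m)$. By (10), the regret is at most
$$128e\,\frac{nkr}{\beta m}+156\,mJ\ \lesssim\ \sqrt{krT/\beta}+kr/\beta.$$
It is also at most $2T$, so it is $O(\sqrt{krT/\beta})$. Finally, $r/\beta\lesssim d^2\log(1+m/d^2)$ both when $c\le d^2$ and when $c>d^2$, and $m=\min\{c,kd^2\}$. ∎

### B. A covering algorithm for quantum states

A function class $\mathcal F$ *$t$-shatters* points $x_1,\dots,x_n$ if there are levels $l_1,\dots,l_n$ with the following property. For every $S\subseteq[n]$, some $f\in\mathcal F$ has $f(x_i)\ge l_i+t$ for $i\in S$ and $f(x_i)\le l_i$ for $i\notin S$. Let $\operatorname{fat}(\mathcal F,t)$ be the largest such $n$. We use three known results.

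> **(MS)** For real symmetric $d\times d$ matrices $B_1,\dots,B_n$ of norm at most one, there are signs $y_i$ with $\|\sum_iy_iB_i\|\le C\sqrt{n\log(2+d/n)}$.

This is the Matrix Spencer theorem. Akbas and Sra [20] proved the square case, and Kathuria [21] obtained the stated dependence on $d/n$. We use the formulation of [22, Theorem 1]. It extends to Hermitian matrices through their real representation in dimension $2d$.

> **(RV)** There is a universal $\alpha_1\in(0,1]$ with the following property. Let $\mathcal H$ be a class of $[-1,1]$-valued functions on $n$ points. Let $0<\zeta<1$ and $F\ge\max\{1,\operatorname{fat}(\mathcal H,\alpha_1\zeta)\}$. If $N$ members of $\mathcal H$ are pairwise at supremum distance at least $1/4$, then $\log N\le CF\log^{1+\zeta}(e^2+n/F)$.

This is the bound of Rudelson and Vershynin [23, Eq. (1.4)] at scale $1/4$, written with a right side that is increasing in $F$.

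> **(Exp4)** Given $N$ rules mapping contexts to $[k]$, and rewards in $[-1,1]$, the Exp4 algorithm [13] has expected regret $O(\sqrt{nk\log(N+1)})$ over $n$ rounds against each rule.

Put $\mathcal F=\{f_\rho:\rho\in\mathcal S_d\}$, a class of functions on $\mathcal B_d$, and let
$$v(t)=t^{-2}\log(e+dt^2).$$
This function is decreasing. It satisfies $v(\lambda t)\le\lambda^{-2}v(t)$ for $\lambda\le1$, and $v(2^it)\le4^{-i}(1+2i)v(t)$ for $i\ge0$.

The next lemma refines Aaronson's bound $O(t^{-2}\log d)$ [24]. It uses the link between discrepancy and quantum random access codes developed in [25].

**Lemma 8.** For all $t>0$, we have $\operatorname{fat}(\mathcal F,t)\lesssim v(t)$.

*Proof.* Suppose $O_1,\dots,O_n$ are $t$-shattered, and take signs $y_i$ from (MS). Let $\rho$ and $\rho'$ realize the set $\{i:y_i=1\}$ and its complement. Then
$$nt\le\operatorname{Tr}\Big((\rho-\rho')\sum_iy_iO_i\Big)\le C\sqrt{n\log(2+2d/n)}.$$
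Either $n\le t^{-2}$, or $d/n<dt^2$ and so $nt^2\lesssim\log(e+dt^2)$. ∎

We need approximations that are accurate for $k$ actions at once. We obtain them by refining a partition one scale at a time, in the spirit of the iteration in [23].

**Lemma 9.** Let $\nu$ be a finitely supported distribution on $\mathcal B_d$, and let $0<\epsilon\le1$. There is a set $\mathcal N\subseteq\mathcal S_d$ with $\log|\mathcal N|\lesssim v(\epsilon)\,\ell\log^2\ell$ such that every state $\rho$ has some $\sigma\in\mathcal N$ with
$$\int(|f_\rho-f_\sigma|-\epsilon)_+\,d\nu\le\epsilon/k.$$

*Proof.* Take $\zeta=1/\log\ell$, which lies in $(0,1)$ because $\ell>e$. Note that $\ell^\zeta=e$.

*One scale.* Let $\mathcal H$ be a class of $[-1,1]$-valued functions on $\mathcal B_d$, let $F\ge\max\{1,\operatorname{fat}(\mathcal H,\alpha_1\zeta)\}$, and let $0<\theta<1$. Suppose that $N\ge2$ members of $\mathcal H$ pairwise differ by more than $1/4$ on sets of $\nu$-measure greater than $\theta$.

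Sample $\lceil2\theta^{-1}\log N\rceil$ points from $\nu$. By a union bound, they separate all pairs with positive probability. By (RV), the number $y=F^{-1}\log N$ then satisfies
$$y\lesssim\log^{1+\zeta}(e^2+1+2y/\theta)\lesssim\log^{1+\zeta}(e/\theta)+\log^2(e+y).$$
The last term can be absorbed into the left side, which gives
$$\log N\lesssim F\log^{1+\zeta}(e/\theta). \tag{13}$$

*All scales.* Put $\epsilon_i=2^i\epsilon$ and $\theta_i=4^{-i}/(2k)$. Let $L$ be the first index with $\epsilon_L\ge2$. We construct partitions $\mathcal P_L,\dots,\mathcal P_0$ of $\mathcal F$ such that any $f,f'$ in one cell of $\mathcal P_i$ satisfy
$$\nu\{|f-f'|>\epsilon_i\}\le\theta_i. \tag{14}$$
The trivial partition serves as $\mathcal P_L$.

Given a cell of $\mathcal P_{i+1}$, fix a member $g$. For each $f$ in the cell, let $\tilde f$ be $(f-g)/\epsilon_{i+1}$ truncated to $[-1,1]$. By (14), truncation acts on a set of measure at most $\theta_{i+1}$. If the functions $\tilde f$ $t$-shatter a set, then the levels lie in $[-1,1-t]$, and so $\mathcal F$ $t\epsilon_{i+1}$-shatters the same set. By Lemma 8, inequality (13) applies to the functions $\tilde f$ with $F=C\zeta^{-2}v(\epsilon_i)$. Here $F\ge1$ because $\epsilon_i<2$.

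Choose a maximal separated family as in (13), with $\theta=\theta_{i+1}$. Assign each $f$ to a member of this family that is within $1/4$ of $\tilde f$ outside a set of measure at most $\theta_{i+1}$. Two functions with the same assignment differ by at most $\epsilon_{i+1}/2=\epsilon_i$ outside a set of measure at most $4\theta_{i+1}=\theta_i$. This defines $\mathcal P_i$.

Since $\log(e/\theta_{i+1})\le2\ell(1+i)$, we obtain
$$\log|\mathcal P_0|\lesssim\zeta^{-2}\ell^{1+\zeta}v(\epsilon)\sum_{i\ge0}4^{-i}(1+2i)(1+i)^2\lesssim v(\epsilon)\,\ell\log^2\ell.$$
Let $\mathcal N$ contain one state for each cell of $\mathcal P_0$. The partitions are nested, so any $f,f'$ in one such cell satisfy (14) for every $i$. Hence
$$\int(|f-f'|-\epsilon)_+\,d\nu=\int_\epsilon^2\nu\{|f-f'|>u\}\,du\le\sum_{i\ge0}\epsilon_i\theta_i=\frac\epsilon k.\qquad∎$$

**Algorithm 2.** Play arbitrarily in round $1$. For $n=1,2,4,\dots$, play rounds $n+1,\dots,2n$ as follows.

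1. Define $\epsilon$ by $\epsilon^4=k^2\Lambda_n(\ell\log\ell)^2/n$, where $\Lambda_n=\log(e+d^2/n)$. If $\epsilon>1$, play arbitrarily throughout this epoch.
2. Otherwise, construct $\mathcal N$ from Lemma 9 for the empirical distribution $\nu$ of the first $n$ contexts.
3. Run a fresh copy of Exp4 over the rules $O\mapsto\arg\max_af_{\sigma_a}(O)$, indexed by $(\sigma_1,\dots,\sigma_k)\in\mathcal N^k$.

**Theorem 10.** For all parameters, Algorithm 2 has regret $O\big(\sqrt{kT}\,(T\Lambda_T)^{1/4}\sqrt{\ell\log\ell}\big)$.

*Proof.* We may complete the last epoch. We show that an epoch of length $n$ costs $O(n\epsilon)$. This is trivial if $\epsilon>1$, so assume $\epsilon\le1$.

Let $\sigma_a\in\mathcal N$ approximate $\rho_a$ as in Lemma 9. For any state $\sigma$, put $e_{a,\sigma}=(|f_{\rho_a}-f_\sigma|-\epsilon)_+$. At each context this is a $1$-Lipschitz function of the value of $f_\sigma$. Let $y_i$ be independent uniform signs. Symmetrization and contraction [27], followed by the matrix Rademacher bound [26], give
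$$\mathbb E\sup_{\sigma\in\mathcal S_d}\int e_{a,\sigma}\,d(P-\nu)\le\frac2n\,\mathbb E\Big\|\sum_{i=1}^ny_iO_i\Big\|\le2\sqrt{\frac{2\log(2d)}n}.$$
Consequently,
$$\mathbb E\int e_{a,\sigma_a}\,dP\le\frac\epsilon k+2\sqrt{\frac{2\log(2d)}n}.$$

At any context, the rule indexed by $(\sigma_1,\dots,\sigma_k)$ loses at most
$$2\max_a|f_{\rho_a}-f_{\sigma_a}|\le2\epsilon+2\sum_ae_{a,\sigma_a}.$$
The contexts of the epoch are independent of this rule. Adding the Exp4 regret, we find that the expected cost of the epoch is at most a constant times
$$n\epsilon+k\sqrt{n\log(2d)}+k\sqrt{n\,v(\epsilon)\,\ell\log^2\ell}.$$
The third term dominates the second, since $v(\epsilon)\ge v(1)=\log(e+d)$.

By the choice of $\epsilon$, we have $d\epsilon^2\le k\ell^2\sqrt{\Lambda_n}\,e^{\Lambda_n/2}$. Thus $\log(e+d\epsilon^2)\lesssim\ell+\Lambda_n\lesssim\ell\Lambda_n$. The third term is therefore at most a constant times
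$$\frac{k\sqrt{n\Lambda_n}\;\ell\log\ell}\epsilon=n\epsilon=\sqrt{kn}\,(n\Lambda_n)^{1/4}\sqrt{\ell\log\ell}.$$
Since $n\Lambda_n$ increases with $n$, summing over the powers of two below $T$ proves the theorem. ∎

The sources for (MS) are recent preprints, and (MS) enters only through Lemma 8. Using random signs there gives Theorem 10 with $\log(e+d)$ in place of $\Lambda_T$. This weaker form already suffices for $T\le d$, and it already shows that (1) fails on part of its stated range.

### C. The minimax regret

**Theorem 11** (Main theorem).

(i) For all $d,k\ge2$, $1\le c\le\infty$ and $T\ge1$,
$$\Psi\ \lesssim\ \mathfrak R\ \lesssim\ \Psi\sqrt{\ell\log\ell}.$$

(ii) Let $c\le kd^2$ and $T\ge c\max\{c,k\}$. If $c>d^2$, assume also that $k\log k\le c$ and $k\le e^d$. Then
$$\mathfrak R\ \asymp\ d\sqrt{kT\log(1+c/d^2)}.$$

*Proof.* (i) The lower bound is Theorem 4. For the upper bound, take the best of the bounds given by $2T$, Theorem 7 and Theorem 10, and use
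$$d^2\log\big(1+\min\{k,c/d^2\}\big)\le\min\{c,\ d^2\ell\}.$$

(ii) The upper bound is Theorem 7. If $c\le d^2$, the hypotheses give $\Psi=\sqrt{kcT}$, which has the claimed order, and Theorem 4 applies. If $c>d^2$, apply Theorem 5 with $m_0=c$. ∎

The extra assumptions in (ii) hold automatically when $k\log k\le d^2$, which gives (3). Part (ii) also shows that $\mathfrak R/\Psi$ has order $1$ at $c=d^2$ and order $\sqrt\ell$ at $c=kd^2$. In a comparison with $\Psi$ that holds for all parameters, at most the factor $\sqrt{\log\ell}$ can therefore be removed from (i).

## V. Recommending low energy states

The application proposed in [1] is to recommend, for an incoming Hamiltonian, the available state of lowest energy. The context is then the negative of the Hamiltonian, normalized to operator norm at most one. The quantity $\mathfrak R/T$ is the minimax average excess energy of the recommendations.

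Consider arbitrary Hamiltonians on $n$ qubits, so that $d=2^n$ and $c=\infty$, and a horizon $T\le2^n$. Then $\Lambda_T\asymp n$, and Theorem 11 gives
$$\min\Big\{1,\Big(\frac{k^2n}T\Big)^{1/4}\Big\}\ \lesssim\ \frac{\mathfrak R}T\ \lesssim\ \Big(\frac{k^2n}T\Big)^{1/4}\sqrt{\ell\log\ell}.$$
In this range, about $k^2n/\varepsilon^4$ rounds are necessary and sufficient for a small excess energy $\varepsilon$, up to logarithms in $k$. The statistical cost is thus linear in the number of qubits, with no locality assumption on the Hamiltonians.

For structured families, the proof of Theorem 7 allows $d^2$ to be replaced by any known bound on the dimension of the span of the contexts. The Ising and cluster families of [1] have spans of dimension $2$ and $3$. After normalization, their regret is $O(\sqrt{kT\log k})$ for every number of qubits.

## VI. Outlook

For a bounded number of actions, the minimax regret of the QCB is now known up to constants for every dimension, number of contexts and horizon. For growing $k$, we have not determined the exact logarithmic factor at short horizons. Theorem 11(ii) also leaves out the cases with $c>d^2$ in which $k\log k>c$ or $k>e^d$. In all these regimes the remaining uncertainty is at most $O(\sqrt{\log k\,\log\log k})$.

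Algorithm 2 enumerates an exponentially large family of rules, and it would be useful to reach the same rate efficiently. Both upper bounds also use the independence of the contexts. Adaptively chosen features can make classical linear bandits polynomially harder [8], and we do not know the corresponding rate for quantum states at all horizons.
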